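# Online Optimal Control with Robustly Stabilizable Linear Dynamics: The Sharp Prediction Window

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many steps of exact predictions are needed to control a known linear time-invariant system with cost at most $1+\epsilon$ times the optimal cost in hindsight. The stage costs are time-varying, nonnegative, smooth, and strongly convex in the state and input, with condition number $\kappa$. The system has norm at most $a$ and distance at least $\sigma$ from unstabilizability, and its dimension and controllability index are arbitrary. For fixed $a>1$, any $\kappa\ge2$, sufficiently small $\sigma$ and $\epsilon\le\sigma$, we show that the worst-case window over these systems is
$$\frac{a^2-1}{\sigma^2}+\Theta\Big(\frac{\sqrt\kappa}{\sigma}\log\frac1\epsilon\Big).$$
A gradient-based receding horizon controller attains this window, and no randomized algorithm does better, even for linear quadratic tracking. The first term is a threshold. For windows shorter by a fixed fraction, the worst-case competitive ratio is exponential in $1/\sigma^2$, and we compute its limiting exponent exactly. The main tool is a quantitative, dimension-free version of the Hautus test.

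## 1 Introduction

We consider the control of a linear time-invariant (LTI) system whose costs change over time. Before choosing each input, the controller learns the costs and disturbances of the next $W$ stages and nothing about later ones. Its total cost is compared with that of a controller that knows the whole future. The basic design question is how large $W$ must be, and which property of the system decides this.

In the control community, this is the question of the horizon length in model predictive control (MPC). Known estimates use a bound on the optimal value function [2] or on controllability matrices [3].

In online optimization, Li, Chen and Li [1] gave gradient-based controllers that reduce dynamic regret exponentially in $W$. Their window scales as $p\sqrt\zeta$ times a logarithm. Here $p$ is the controllability index, and $\zeta$ is the condition number of the problem after it is put in canonical form. They left open the effect of this transformation on $\zeta$. Later work proved exponentially decaying bounds on regret and competitive ratio for MPC in many settings [4–8], and studied optimal preview controllers for fixed quadratic costs [9, 10].

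These guarantees are expressed through Riccati solutions, closed-loop matrices, controllability matrices or canonical forms. Such quantities can be exponentially large for systems that are far from losing controllability, and for *learning* to control this leads to exponential hardness [11]. It is therefore natural to ask whether exponentially long predictions are sometimes needed too.

In this paper, we show that they are not, and we find the window that is needed. We describe a system by its norm $a$ and by its margin $\sigma$ in the Hautus test [12], which is its distance from unstabilizability (cf. [13]). We assume exact predictions and nonnegative, smooth, strongly convex costs with condition number $\kappa$.

- **Every system.** Each stabilizable system has an *effective delay* $D$. No algorithm is 9-competitive with $W\le D$. With $O(\sqrt\kappa/\sigma)$ further steps, times a logarithm, receding horizon control is $(1+\epsilon)$-competitive (Corollary 1). Thus the delay is paid once and does not multiply $\sqrt\kappa\log(1/\epsilon)$.
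- **The size of the delay.** In any dimension, $D\le(a^2-1)/\sigma^2+7a/\sigma$. In dimension $n$, also $D=O\big(\frac a\sigma\sqrt{n\log(2a/\sigma)}\big)$ (Theorem 2).
- **A fundamental limit.** For fixed $a>1$, $\kappa\ge 2$ and small $\sigma$, one single-input system matches the leading constant $a^2-1$, the order of the second term when $\epsilon\le\sigma$, and the exponent of the competitive ratio below the threshold (Theorems 4 and 5).

To our knowledge, no dimension-free window polynomial in $1/\sigma$ was known, even for quadratic costs.

The proofs build on several earlier ideas. A qualitative Hautus test for Hilbert space operators appears in [14]. Estimating solutions of a linear equation through the derivative of its kernel projection is the approach of Treil and Wick to the corona problem [16]. We combine it with logarithmic convexity in the style of Agmon and Nirenberg [17]. Exponential weights go back to Combes and Thomas [18]. Part of our lower bound embeds the tridiagonal instance of [1] in a different system.

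**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector or a sequence, and the induced norm of an operator. We write $b_+=\max(b,0)$. A scalar sequence multiplies a vector sequence term by term, and $\lambda_{\ge k}$ is $\lambda$ with its terms before time $k$ set to zero. Constants are not optimized.

## 2 Problem formulation and preliminaries

Let $w_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m$ and consider
$$\min_{w}\ J(w)=\sum_{t=0}^Nc_t(w_t)\quad\text{s.t.}\quad x_0=d_0,\quad x_t=Ax_{t-1}+Bu_{t-1}+d_t\ \ (1\le t\le N).\tag{1}$$
The controller knows $A,B,N$ and the constants in the assumptions below. Given a window $W\ge1$, at each time $t$:

- it observes $x_t$ and $(c_s,d_s)$ for $s\le t+W-1$;
- it chooses $u_t$, possibly at random, and pays $c_t(x_t,u_t)$.

Let $J^*$ be the optimal value of (1). The dynamic regret of an algorithm $\mathcal A$ is $\mathrm{Regret}(\mathcal A)=J(\mathcal A)-J^*$.

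**Assumption 1.** For some $0<\sigma\le1\le a$, we have $\|[A,B]\|\le a$ and
$$\sigma_{\min}([zI-A,\ B])\ge\sigma\qquad\text{for all complex }|z|\ge1.$$

Every stabilizable system satisfies Assumption 1 for some $a$ and $\sigma$.

**Assumption 2.** Each $c_t$ is nonnegative, $\mu$-strongly convex and $l$-smooth on $\mathbb R^{n+m}$. We write $\kappa=l/\mu$ and $\theta_t=\arg\min c_t$.

Compared with [1], we allow disturbances, uncontrollable stable modes and unbounded minimizers, but we require strong convexity in $u$ as well as in $x$.

**Example 1 (Linear quadratic (LQ) tracking).** Take $d=0$ and $c_t(x,u)=(x-\bar x_t)^\top Q(x-\bar x_t)+\|u\|^2$, with a fixed matrix $I\le Q\le\kappa I$. After scaling by $\mu/2$, these costs satisfy Assumption 2.

**Definition 1.** $\mathrm{CR}_{A,B}(W)$ is the infimum of all $\varrho$ such that some online algorithm has $\mathbb E\,J(\mathcal A)\le\varrho J^*$ for all $N$, all $d$, and all costs satisfying Assumption 2. Its supremum over all systems of all dimensions satisfying Assumption 1 is $\mathrm{CR}^*(W)$. The least windows for which these two ratios are at most $1+\epsilon$ are $W_{A,B}(\epsilon)$ and $W^*(\epsilon)$.

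The next example shows why we avoid the canonical form.

**Example 2.** Let $x^k_{t+1}=\frac12x^k_t+\frac14x_t^{k+1}$ for $1\le k\le n$, where $x^{n+1}=u$, and let $c_t(w)=\|w-\theta_t\|^2$. Assumption 1 holds with $a=1$ and $\sigma=1/4$.

The first canonical coordinate annihilates $B,\dots,A^{n-2}B$, so it is a multiple of $x^1$. Away from the ends of the horizon, the quadratic part of $J$ as a function of $x^1$ is a Toeplitz form with symbol $\sum_{k=0}^n|4z-2|^{2k}$. Comparing $z=1$ with $z=-1$ gives $\zeta\ge9^n/2$ for large $N$. The bound of [1] therefore guarantees a reduction in regret only when $W=\Omega(n3^n)$. The results below give $W_{A,B}(\epsilon)=O(\log(2/\epsilon))$ for every $n$ and $\epsilon\le 1$.

## 3 Online control algorithm: receding horizon projected gradient

### 3.1 Problem transformation

We keep the original coordinates. On a horizon $[0,T]$, the constraints in (1) read $Ew=d$, where
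$$(Ew)_t=x_t-Ax_{t-1}-Bu_{t-1},\qquad (E^\top\lambda)_t=(\lambda_t-A^\top\lambda_{t+1},\ -B^\top\lambda_{t+1}),$$
with $w_{-1}=0$ and $\lambda_{T+1}=0$. The matrix $E$ is onto, but it may have exponentially small singular values. What matters online is the cost of absorbing a disturbance that is announced in advance.

**Definition 2 (Preview gain and effective delay).** For $k\ge0$, let $\Gamma_k$ be the least constant such that, for every $T$ and every $d$ supported on $[k,T]$, the equation $Ew=d$ has a solution with $\|w\|\le\Gamma_k\|d\|$. The *effective delay* is
$$D=\min\{k:\ \Gamma_k\le3/\sigma\}.$$

The least norm of a solution is $\sup_\lambda\langle d,\lambda\rangle/\|E^\top\lambda\|$. Hence $\Gamma_k$ is also the least constant such that
$$\|\lambda_{\ge k}\|\le\Gamma_k\|E^\top\lambda\|\qquad\text{for all }T\text{ and }\lambda.\tag{2}$$
Theorem 2 will show that $D$ is finite. The second time scale in the analysis is
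$$L=\lceil36\sqrt\kappa/\sigma\rceil .$$

### 3.2 Online algorithm design: RHPG

**Algorithm 1: Receding Horizon Projected Gradient (RHPG).** The inputs are a replanning period $\Delta\le W$ and an iteration count $K$. At times $t=0,\Delta,2\Delta,\dots$:

1. Let $T=\min(t+W-1,N)$ and $J_{t:T}=\sum_{s=t}^Tc_s$. Let $\mathrm{proj}$ be the Euclidean projection onto the feasible trajectories on $[t,T]$ that start at $x_t$. Set $w^0=y^0=\mathrm{proj}(\theta_t,\dots,\theta_T)$.
2. For $j=0,\dots,K-1$, compute
$$w^{j+1}=\mathrm{proj}\big(y^j-\tfrac1l\nabla J_{t:T}(y^j)\big),\qquad y^{j+1}=w^{j+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(w^{j+1}-w^j).$$
3. Apply the first $\Delta$ inputs of $w^K$.

We write $K=\infty$ for exact minimization. The choice $\Delta=1$, $K=\infty$ is MPC without a terminal cost or constraint. Each projection is an LQ problem with identity weights, and the iteration sees the condition number $\kappa$ whatever the system. RHPG is a standard form of suboptimal MPC, and our contribution is its analysis.

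## 4 Regret upper bounds

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $1\le\Delta\le\min(L,W)$. Let
$$\eta=\frac W\Delta\Big(4^{\,7-(W-D)/L}+20\kappa^2e^{-K/\sqrt\kappa}\Big).$$
If $\eta<1$, then $\mathrm{Regret}(\mathrm{RHPG})\le\dfrac\eta{1-\eta}J^*$.

When $d=0$ and $\|\theta_t\|\le\bar\theta$, we may subtract the minima of the costs and compare with the zero trajectory. The regret is then at most $\frac{\eta}{1-\eta}\cdot\frac l2(N+1)\bar\theta^2$.

The system affects Theorem 1 only through $\sigma$ and $D$. The next theorem bounds $D$ and is the central step of the paper. Define
$$W_c=\frac{a^2-1}{\sigma^2},\qquad \Phi(b)=\begin{cases}b\log b-b+1,&b\ge1,\\0,&b<1.\end{cases}$$
Let $x_0^\top Px_0$ be the least value of $\sum_{t\ge0}\|w_t\|^2$ over undisturbed trajectories from $x_0$. Thus $P$ is the Riccati solution for identity weights.

**Theorem 2 (Quantitative Hautus test).** Under Assumption 1, the following hold.

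(a) For $k\ge6a/\sigma$,
$$\Gamma_k\le\frac3\sigma\exp\Big(\frac{\Phi(a^2-\sigma^2k+6a\sigma)}{2\sigma^2}\Big).$$
In particular, $D\le W_c+7a/\sigma$. Moreover, $\limsup_{k\to\infty}\Gamma_k\le1/\sigma$.

(b) $D\le\dfrac a\sigma\Big(3+\sqrt{2\log(1+a^2\|P\|)}\Big)$.

(c) $D\le C\dfrac a\sigma\sqrt{n\log(2a/\sigma)}$ for an absolute constant $C$.

Part (a) involves neither the dimension nor the controllability index. Part (b) says that, given $a$ and $\sigma$, a large Riccati solution costs only the square root of its logarithm. A controllable single-input system has controllability index $p=n$. For such systems, part (c) shows that $p$ enters the window additively and through $\sqrt p$, up to logarithms.

## 5 Linear quadratic tracking: fundamental limits and the sharp window

All lower bounds on competitive ratios in this section hold for randomized algorithms and use only the LQ tracking problems of Example 1. We first show that the preview gain describes every system at every window.

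**Theorem 3.** Under Assumptions 1 and 2, for every $W\ge1$,
$$\sigma^2\Gamma_{W-1}^2\le\mathrm{CR}_{A,B}(W)\le\kappa(1+4a\Gamma_{W-1})^2.$$
In particular, $\mathrm{CR}_{A,B}(W)>9$ when $W\le D$.

**Corollary 1.** Under Assumptions 1 and 2, for $0<\epsilon\le1$ and an absolute constant $C$,
$$D<W_{A,B}(\epsilon)\le D+CL\log\frac{2+D/L}\epsilon .$$
RHPG achieves the upper bound with $\Delta=L$ and $K=O(\sqrt\kappa\log(\kappa W/\epsilon))$. MPC with $\Delta=1$ needs at most $D+O(L\log((D+L)/\epsilon))$ steps.

To show that these bounds are sharp, we use the *ladder system* of dimension $n$:
$$x^k_{t+1}=\sigma\sqrt k\;x_t^{k+1}\quad(1\le k\le n),\qquad x_t^{n+1}:=u_t .\tag{3}$$
Its matrix $A_n$ is a truncated annihilation operator of the harmonic oscillator. We have $A_nA_n^\top+B_nB_n^\top=\sigma^2\mathrm{diag}(1,\dots,n)$ and $A_n^\top A_n=\sigma^2\mathrm{diag}(0,\dots,n-1)$. So $\|[A_n,B_n]\|=\sigma\sqrt n$, and for every complex $z$,
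$$(zI-A_n)(zI-A_n)^*+B_nB_n^\top=(zI-A_n)^*(zI-A_n)+\sigma^2I\ \ge\ \sigma^2I.\tag{4}$$
With $n=\lfloor a^2/\sigma^2\rfloor$, the ladder satisfies Assumption 1. Yet the effect of an input keeps growing for about $W_c$ steps, so the system behaves like a long delay.

**Theorem 4 (Lower bounds).** Let $a>1$, $\sigma\le1/3$ and $\sigma^2\le(a^2-1)/2$. In (a) and (b), let $(A,B)$ be the ladder with $n=\lfloor a^2/\sigma^2\rfloor$, and let $W\ge1$.

(a) $\mathrm{CR}_{A,B}(W)\ge\sigma^2\exp\big(\Phi(a^2-\sigma^2(W+1))/\sigma^2\big)$.

(b) If $\kappa\ge2$, then $\mathrm{CR}_{A,B}(W)\ge1+\exp\big(-37-104\,\sigma(W-W_c)_+/\sqrt\kappa\big)$.

(c) For $2000\le n\le(a-1)^2/\sigma^2$, the system $(I+A_n,B_n)$ satisfies Assumption 1 and has $D\ge\sqrt n/(5\sigma)$.

For fixed $a$, part (c) matches Theorem 2(c) up to a factor $O(\sqrt{\log(1/\sigma)})$. Parts (a) and (b) give the main result.

**Theorem 5 (The sharp window).** Fix $a>1$. The constants in $\Theta(\cdot)$ below depend only on $a$.

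(i) Let $\sigma$ be as in Theorem 4, $\kappa\ge2$ and $\epsilon\le e^{-74}$. Then $W^*(\epsilon)=\Theta\big(\sigma^{-2}+\sigma^{-1}\sqrt\kappa\log(1/\epsilon)\big)$. If also $\epsilon\le\sigma$, then
$$W^*(\epsilon)=\frac{a^2-1}{\sigma^2}+\Theta\Big(\frac{\sqrt\kappa}\sigma\log\frac1\epsilon\Big).$$

(ii) For fixed $\kappa\ge1$ and $s>0$,
$$\lim_{\sigma\to0}\ \sigma^2\log\mathrm{CR}^*\big(\lceil s/\sigma^2\rceil\big)=\Phi(a^2-s).$$

The limit in (ii) is positive exactly when $s<a^2-1$. So for small $\sigma$, a window of $0.99W_c$ leaves an exponentially large worst-case ratio, while a window of $1.01W_c$ gives a ratio close to one.

## 6 Conclusion

For known LTI systems with exact predictions and smooth, strongly convex costs, the required window is a delay plus a term that depends on the accuracy. Both are bounded through the norm and the Hautus margin of the system, without reference to its dimension. We determined the worst-case delay with its leading constant and the second term up to a constant factor.

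Exactness matters here. The ladder amplifies an unpredicted disturbance exponentially, whatever the controller does. It would be interesting to find the corresponding trade-off for noisy predictions, and to treat constraints and regret bounds in terms of path length.

# Appendices

Appendices A–D prove Theorems 1–4 in order. Appendix E derives Corollary 1 and Theorem 5.

## A Proof of Theorem 1

Put $\gamma=3/\sigma$, so that $\Gamma_D\le\gamma$ and $\gamma/L\le1/(12\sqrt\kappa)$. Let $h_t=c_t-c_t(\theta_t)$. By Assumption 2,
$$\tfrac\mu2\|w-\theta_t\|^2\le h_t(w)\le\tfrac l2\|w-\theta_t\|^2,\qquad\|\nabla h_t(w)\|^2\le2l\,h_t(w).\tag{5}$$
For a scalar sequence $\alpha$ and a sequence $e$ with state components $e^x_t$,
$$(E(\alpha e))_t=\alpha_{t-1}(Ee)_t+(\alpha_t-\alpha_{t-1})e_t^x.\tag{6}$$

### A.1 Two weighted estimates

Call $(\omega_t)_{t\ge-1}$ a *weight* if it is constant for $t\le D$ and $0<\omega_t\le\omega_{t-1}\le(1+1/L)\omega_t$. The kernel of $E$ is orthogonal to the range of $E^\top$. The first lemma says that weights nearly preserve this.

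**Lemma 1.** Let $\omega$ be a weight. Let $\chi_t\in[0,1]$ be constant for $t\le D$, with $|\chi_t-\chi_{t-1}|\le1/L$. If $y=E^\top\lambda$ and $\chi_{t-1}(Ee)_t=0$ for all $t$, then
$$\Big|\sum_t\chi_t\omega_t^2\langle e_t,y_t\rangle\Big|\le\frac1{2\sqrt\kappa}\|\omega e\|\,\|\omega y\|.$$

*Proof.* Let $\tilde\lambda_t=\omega_{t-1}\lambda_t$. Then $(E^\top\tilde\lambda)_t=\omega_ty_t+((\omega_{t-1}-\omega_t)\lambda_t,0)$. By (2),
$$\|\tilde\lambda_{\ge D}\|\le\gamma\|\omega y\|+(\gamma/L)\|\tilde\lambda_{\ge D}\|,$$
so $\|\tilde\lambda_{\ge D}\|\le2\gamma\|\omega y\|$.

Let $\alpha=\chi\omega^2$. By (6), the sum in the statement equals $\sum_t(\alpha_t-\alpha_{t-1})\langle e^x_t,\lambda_t\rangle$. The increments of $\alpha$ vanish for $t\le D$ and have absolute value at most $3\omega_t\omega_{t-1}/L$. The sum is therefore at most $(6\gamma/L)\|\omega e\|\|\omega y\|$ in absolute value. ∎

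**Lemma 2.** Suppose $w$ minimizes $\sum_th_t(w_t)$ subject to $Ew=d$, and $Ew'=d$. For every weight $\nu$,
$$\sum_t\nu_t^2h_t(w_t)\le\tfrac43\sum_t\nu_t^2h_t(w'_t).$$

*Proof.* Let $e=w-w'$ and $y_t=\nabla h_t(w_t)$. By optimality, $y$ is in the range of $E^\top$. Strong convexity, Lemma 1 with $\chi=1$, and (5) give
$$\sum_t\nu_t^2\big(h_t(w_t)-h_t(w_t')\big)\le\frac{\|\nu e\|\|\nu y\|}{2\sqrt\kappa}-\frac\mu2\|\nu e\|^2\le\frac{\|\nu y\|^2}{8l}\le\frac14\sum_t\nu_t^2h_t(w_t).\qquad∎$$

### A.2 Regret analysis

The condition $\eta<1$ implies $W>D+7L$.

**Step 1: decompose the regret.** At a replanning time, define the *gap* as the cost of the applied stages, plus the optimal remaining cost after them, minus the optimal remaining cost before them. The gaps sum to the regret.

Fix a replanning time and relabel it as $0$, with $N$ now denoting the remaining horizon. We use four trajectories from the current state:

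- $w^*$ is optimal on $[0,N]$;
- $w$ is optimal on $[0,T]$, where $T=\min(W-1,N)$;
- $\hat w$ is the computed plan;
- $w^{\rm cl}$ is the trajectory that RHPG actually follows on $[0,N]$.

The gap is at most $J(\tilde w)-J(w^*)$ for any feasible $\tilde w$ that agrees with $\hat w$ before time $\Delta$.

Let $M'=\sum_{t\le T}h_t(w_t^{\rm cl})$. By (5), the initial point satisfies $\sum_t h_t(w^0_t)\le\kappa\sum_t h_t(w_t)\le\kappa M'$. In $K$ steps, Nesterov's method multiplies the optimality gap by at most $2(1-1/\sqrt\kappa)^K$ [19, Section 2.2]. With $\delta=2\kappa e^{-K/\sqrt\kappa}$, we obtain
$$\tfrac\mu2\|\hat w-w\|^2\le J_{0:T}(\hat w)-J_{0:T}(w)\le\delta M'.\tag{7}$$
If $T=N$, the gap is at most $\delta M'$. In Steps 2 and 3, assume $T=W-1<N$.

**Step 2: compare the plan with the optimum.** For $t\le T$, set $e_t=w_t-w_t^*$ and $y_t=\nabla h_t(w_t)-\nabla h_t(w_t^*)$. For $t>T$, set $e_t=0$ and $y_t=-\nabla h_t(w^*_t)$. Extending the multiplier of $w$ by zero shows that $y$ is in the range of $E^\top$ on $[0,N]$. Also, $(Ee)_t=0$ unless $t=T+1$.

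Let $\omega_t=(1+1/L)^{-(t-D-2L)_+}$. Let $\chi$ equal $1$ up to $T-L$, equal $0$ from $T$ on, and be linear in between. Define
$$S=\sum_t\chi_t\omega_t^2\langle e_t,y_t\rangle,\qquad Z=\sum_{T-L<t\le T}\omega_t^2h_t(w_t)+\sum_{T-L<t\le N}\omega_t^2h_t(w_t^*).$$
For $t\le T$ we have $\langle e_t,y_t\rangle\ge\max(\mu\|e_t\|^2,\|y_t\|^2/l)$. Using this up to time $T-L$ and (5) afterwards gives
$$\mu\|\omega e\|^2\le S+4Z,\qquad \|\omega y\|^2/l\le S+4Z .$$
Lemma 1 now yields $S\le\frac12(S+4Z)$, that is, $S\le4Z$.

Let $\nu_t=\min(1,\omega_t/\omega_{T-L})$ and $M=\sum_t\nu_t^2h_t(w_t^{\rm cl})$. Apply Lemma 2 to $w$ and to $w^*$, both with competitor $w^{\rm cl}$. This gives $Z\le\frac83\omega_{T-L}^2M$. Since $(1+1/L)^L\ge2$,
$$S\le\tfrac{32}3\,4^{\,4-(W-D)/L}M.\tag{8}$$

**Step 3: join the plan to the optimum.** Let $\xi$ equal $1$ up to $D+L$, equal $0$ from $D+2L$ on, and be linear in between. Write $\|\cdot\|_{\mathcal I}$ for the norm over $\mathcal I=[0,D+2L]$, where $\omega=\chi=1$.

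By (6), $E(\xi(\hat w-w^*))$ is supported after time $D+\Delta$ and has norm at most $\|\hat w-w^*\|_{\mathcal I}/L$. By Definition 2 and time invariance, there is an $f$ supported on $[\Delta,N]$ such that
$$\tilde w=w^*+\xi(\hat w-w^*)+f\ \text{ is feasible},\qquad\|f\|\le(\gamma/L)\|\hat w-w^*\|_{\mathcal I}.$$
This trajectory agrees with $\hat w$ before time $\Delta$. Write $\tilde w-w^*=\xi e+v$. Since $\mu\|e\|_{\mathcal I}^2\le S$,
$$\|v\|\le\tfrac1{12}\sqrt{S/l}+\tfrac{13}{12}\|\hat w-w\|.$$

Let $\mathcal B(q)=J(w^*+q)-J(w^*)-\langle\nabla J(w^*),q\rangle$. This function is nonnegative, convex and $l$-smooth, so $\mathcal B(q+v)\le2\mathcal B(q)+l\|v\|^2$. Convexity at each stage gives $\mathcal B(\xi e)\le\sum_t\xi_t\langle e_t,y_t\rangle\le S$. Finally, $\nabla J(w^*)$ is orthogonal to $\tilde w-w^*$. By (7) and (8),
$$\text{gap}\le\mathcal B(\xi e+v)\le\big(2+\tfrac1{72}\big)S+5\kappa\delta M'\le22\cdot4^{\,4-(W-D)/L}M+5\kappa\delta M'.$$

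**Step 4: sum the gaps.** The sequence $\nu$ is nonincreasing and $\sum_{t\ge0}\nu_t^2\le W$. Hence, over all replanning times, each stage receives total weight at most $1+W/\Delta\le2W/\Delta$ in the sums $M$. The same holds for $M'$. Returning to the original time labels,
$$\mathrm{Regret}\le\eta\sum_th_t(w^{\rm cl}_t)\le\eta\,(J^*+\mathrm{Regret}).\qquad∎$$

## B Proof of Theorem 2

*Proof intuition.* The Hautus condition on the circle $|z|=r$ controls trajectories in the norm discounted by $r^{-t}$. For large $r$, discounting makes the future negligible, and causality costs nothing. We decrease $r$ to $1$ and bound how fast the cost of causality can grow.

**Step 1: a family of projections.** On $\ell^2(\mathbb Z)$, define for $v=(x,u)$ and $r\ge1$
$$(\mathsf E_rv)_t=rx_{t+1}-Ax_t-Bu_t,\qquad(\mathsf Tv)_t=tv_t .$$
The symbol of $\mathsf E_r$ is $[re^{i\phi}I-A,\,-B]$. Its least singular value is at least $\sigma_r:=\max(\sigma,r-a)$. So $\mathsf E_r^\dagger=\mathsf E_r^*(\mathsf E_r\mathsf E_r^*)^{-1}$ has norm at most $1/\sigma_r$. Let $\Pi_r=I-\mathsf E_r^\dagger\mathsf E_r$ be the orthogonal projection onto $\ker\mathsf E_r$, and let $\Pi_r^\perp=I-\Pi_r$.

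The symbols of $\mathsf E_r^\dagger$ and $\Pi_r$ are smooth in $(r,\phi)$. Hence every sequence below decreases rapidly in $t$ and depends smoothly on $r$, which justifies the use of $\mathsf T$. A dot denotes the derivative in $s=\log r$, and we often omit the subscript $r$.

Directly, $(\dot{\mathsf E}v)_t=rx_{t+1}$ and $\dot{\mathsf E}=\mathsf E\mathsf T-\mathsf T\mathsf E$. Define
$$\beta=\mathsf E^\dagger\dot{\mathsf E}\Pi=\Pi^\perp\mathsf T\Pi .$$
For $v\in\ker\mathsf E_r$ we have $r\|x\|\le a\|v\|$. Therefore
$$\|\beta\|\le\min(r,a)/\sigma_r.\tag{9}$$
Differentiating $\mathsf E\Pi=0$ gives $\Pi^\perp\dot\Pi=-\beta$. Since $\dot\Pi$ is self-adjoint and $\Pi\dot\Pi\Pi=0$,
$$\dot\Pi=-\beta-\beta^*.\tag{10}$$

**Step 2: logarithmic convexity.** Let $\ell$ be a sequence supported at $t=0$, so that $\mathsf T\ell=0$. Put $v=\Pi\ell$ and $F=\|v\|^2$. By (10),
$$\dot v=-\Pi^\perp\mathsf Tv-\Pi\mathsf T(\ell-v)=(\Pi-\Pi^\perp)\mathsf Tv .$$
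Consequently,
$$\dot F=2\langle v,\mathsf Tv\rangle,\qquad\ddot F=4\langle\dot v,\mathsf Tv\rangle=4\|\Pi\mathsf Tv\|^2-4\|\beta v\|^2 .$$
The Cauchy–Schwarz inequality gives $\dot F^2\le4F\|\Pi\mathsf Tv\|^2$. So wherever $F>0$,
$$\frac{d^2}{ds^2}\log F\ge-4\|\beta\|^2\ge-\frac{4a^2}{\sigma^2}.\tag{11}$$
Thus $\log F+2a^2s^2/\sigma^2$ is convex on any interval where $F>0$, and it cannot tend to $-\infty$ at a finite endpoint. Either $F$ vanishes identically or it never vanishes.

In the second case, (11) implies
$$\frac{d}{ds}\log F\le4\int_s^\infty\|\beta\|^2\,ds'.$$
Indeed, if this failed at some $s$, the derivative would stay above a positive constant from then on, contradicting $F\le\|\ell\|^2$. By (9),
$$2\int_s^\infty\|\beta\|^2ds'\le\frac{(a^2-r^2)_+}{\sigma^2}+2a\int_a^\infty\frac{d\rho}{\sigma_\rho^2}=\frac{(a^2-r^2)_+}{\sigma^2}+\frac{4a}\sigma .$$
In both cases, integration yields
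$$\|\Pi_r\ell\|\le G(r)\|\Pi_1\ell\|,\qquad G(r)=r^{4a/\sigma}\exp\int_1^r\frac{(a^2-\rho^2)_+}{\sigma^2}\frac{d\rho}\rho .\tag{12}$$

**Step 3: from projections to the preview gain.** We claim that any function $G$ for which the inequality in (12) holds for all such $\ell$ satisfies
$$\Gamma_k\le\frac1\sigma+\frac2{\sigma^2}\int_1^\infty G(r)\,r^{-k}\,dr.\tag{13}$$

Take $\lambda$ on $[0,T]$ and extend it by zero. Then $\mathsf E_1^*\lambda=\ell+g$, where $\ell$ is supported at $t=0$ and $g$ is $E^\top\lambda$ shifted forward by one step. Since $\Pi_1\mathsf E_1^*=0$, we have $\|\Pi_1\ell\|\le\|g\|$.

Let $d=\lambda_{\ge k}$ and $p(r)=\mathsf E_r^\dagger\,(r^{-t}d_t)_t$. Then $\|p(r)\|\le r^{-k}\|d\|/\sigma_r$, which tends to zero as $r\to\infty$. Differentiating $\mathsf Ep=(r^{-t}d_t)_t$ gives $\mathsf E(\dot p+\mathsf Tp)=0$. Differentiating $\Pi p=0$ gives $\Pi\dot p=\beta^*p$, and also $\Pi\mathsf Tp=\beta^*p$. Hence
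$$\dot p+\mathsf Tp=2\beta^*p .$$
Pair this with $\ell$, and use $\mathsf T\ell=0$ and $\|\beta\|\le r/\sigma$:
$$\Big|\frac d{dr}\langle\ell,p\rangle\Big|=\frac2r|\langle\beta\Pi_r\ell,p\rangle|\le\frac2{\sigma^2}G(r)r^{-k}\|g\|\|d\| .$$
Integrating over $[1,\infty)$ bounds $|\langle\ell,p(1)\rangle|$. Finally,
$$\|d\|^2=\langle\lambda,\mathsf E_1p(1)\rangle=\langle g,p(1)\rangle+\langle\ell,p(1)\rangle ,$$
and $|\langle g,p(1)\rangle|\le\|g\|\|d\|/\sigma$. By (2), this proves (13).

**Step 4: proof of (a).** Let $k'=k-6a/\sigma\ge0$ and $b=a^2-\sigma^2k'$. Since $2a/\sigma\ge1+1/\sigma$, the function $G$ in (12) satisfies
$$G(r)r^{-k}\le r^{-1-1/\sigma}\exp\int_1^\infty\frac{(b-\rho^2)_+}{\sigma^2}\frac{d\rho}\rho=r^{-1-1/\sigma}e^{\Phi(b)/(2\sigma^2)}.$$
The integral of $r^{-1-1/\sigma}$ over $[1,\infty)$ is $\sigma$, so (13) gives the bound on $\Gamma_k$. For $k=\lceil W_c+6a/\sigma\rceil$ we have $b\le1$, which bounds $D$. Since $G$ grows polynomially, the integral in (13) tends to zero as $k\to\infty$.

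**Step 5: proof of (b).** Let $\Lambda=\log(1+a^2\|P\|)$. Given $v\in\ker\mathsf E_r$, put $w_t=r^tv_t$ for $t\le0$, and continue optimally from $x_1=[A,B]v_0$. Then $w\in\ker\mathsf E_1$, $w_0=v_0$ and $\|w\|^2\le e^\Lambda\|v\|^2$. Since $\langle\ell,v\rangle=\langle\ell,w\rangle$, we get $\|\Pi_r\ell\|^2\le e^\Lambda\|\Pi_1\ell\|^2$.

If $F$ is not identically zero, let $\psi(s)=\log(\|\Pi_r\ell\|^2/\|\Pi_1\ell\|^2)$. Then $\psi(0)=0$ and $\psi\le\Lambda$, and $\psi+2a^2s^2/\sigma^2$ is convex. Let $s_0=(\sigma/a)\sqrt{\Lambda/2}$. Using convexity for $s\le s_0$ and $\psi\le\Lambda$ for $s\ge s_0$,
$$\psi(s)\le s\Big(\frac\Lambda{s_0}+\frac{2a^2s_0}{\sigma^2}\Big)=\frac{2a\sqrt{2\Lambda}}\sigma\,s .$$
So (13) applies with $G(r)=r^{a\sqrt{2\Lambda}/\sigma}$. It gives $\Gamma_k\le3/\sigma$ once $k\ge a\sqrt{2\Lambda}/\sigma+1+1/\sigma$, and (b) follows.

**Step 6: proof of (c).** We use the matrix corona theorem of [15]. Let $\mathcal F$ be analytic on the unit disc with $n$ rows, and suppose $\delta^2I\le\mathcal F\mathcal F^*\le I$ with $0<\delta^2\le1/e$. Then for each $g\in H^2$, the equation $\mathcal Ff=g$ has a solution in $H^2$ with
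$$\|f\|\le\big(C\delta^{-n-1}\log\delta^{-2n}+\delta^{-1}\big)\|g\|,$$
where $C$ is absolute.

On the half-line, $E$ is multiplication by $[I-zA,\,-zB]$ on $H^2$. For $|z|<1$, the singular values of this matrix lie between $\inf_r\sigma_r/r\ge\sigma/(2a)$ and $2a$. Divide it by $2a$ and apply the theorem with $\delta=\sigma/(4a^2)$ and a constant $g$. Taking real parts of the coefficients gives $\Lambda=O(n\log(2a/\sigma))$. Now (c) follows from (b). ∎

## C Proof of Theorem 3

**Lemma 3.** Let $d=0$. Suppose $c^-_t(w)=c^+_t(-w)$ for all $t$, and $c^-_t=c^+_t$ for $t<t_1$. The two instances have the same $J^*$. On one of them, any given algorithm has expected cost at least
$$\min\{J^+(w):\ Ew=0,\ \ w_t=0\text{ for }t\le t_1-W\}.$$

*Proof.* Run the algorithm on both instances with the same random seed. Its trajectories $w^\pm$ agree up to time $t_1-W$. By convexity, $\frac12(J^+(w^+)+J^-(w^-))\ge J^+(\frac12(w^+-w^-))$. ∎

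**Lower bound.** Let $k=W-1$. Take a unit vector $\bar d$ supported on $[k,T]$, and let $\Gamma$ be the least norm of a solution of $Ev=\bar d$ on $[0,T]$. Shift $\bar d$ forward by $t_0$ steps and put $N=t_0+T$. Let $-\theta$ be the zero-input response to the shifted disturbance, and set $c_t^\pm(w)=\|w\mp\theta_t\|^2$.

If $Ew=0$, then $w-\theta$ is a response to the shifted disturbance. Lemma 3 with $t_1=t_0+k$ therefore gives an expected cost of at least $\Gamma^2$, whereas $J^*\le\Gamma_{t_0}^2$. Let $t_0\to\infty$, use Theorem 2(a), and take the supremum over $\bar d$ and $T$.

**Upper bound.** We use Arveson's distance formula [20] in its finite-dimensional form. For a linear map $X$ and decreasing chains of subspaces $\mathcal D_t$ of its domain and $\mathcal V_t$ of its codomain,
$$\min\{\|X-Y\|:\ Y\mathcal D_t\subset\mathcal V_t\ \ \forall t\}=\max_t\ \max_{q\in\mathcal D_t,\ \|q\|\le1}\mathrm{dist}(Xq,\mathcal V_t).$$

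Let $\mathcal D_t$ be the disturbances supported on $[t+k,N]$, and let $\mathcal V_t$ be the elements of $\ker E$ supported on $[t,N]$. Let $X$ be the zero-input response on $\mathcal D_0$. The right side is at most $\Gamma_k$. So $R=X-Y$, for a minimizing $Y$, satisfies $ER=I$ on $\mathcal D_0$ and $\|R\|\le\Gamma_k$. Moreover, $(Rq)_t$ depends only on $q_s$ for $s\le t+k$.

We may assume $N>k$. In the variable $v=w-\theta$, the constraint is $Ev=\bar d:=d-E\theta$, and $\bar d_s$ is known at time $s-k$. Let $v^*$ correspond to the offline optimum. Let $v^0$ be the least-norm solution on $[0,k]$, extended by zero. It is known at time $0$, and $\|v^0\|\le\|v^*\|$.

The residual $q=\bar d-Ev^0=E(v^*-v^0)$ lies in $\mathcal D_0$ and has norm at most $4a\|v^*\|$. Thus $v=v^0+Rq$ is feasible, can be computed online, and has $\|v\|\le(1+4a\Gamma_k)\|v^*\|$. The claim follows from (5) and $c_t(\theta_t)\ge0$. ∎

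## D Proof of Theorem 4

### D.1 The impulse response of the ladder

Call $x^{n+1-j}$ the coordinate of *age* $j$, for $0\le j\le n$. When $d=0$, its value at time $t$ is $\sqrt{\pi_j}\,u_{t-j}$, where
$$\pi_0=1,\qquad\pi_j/\pi_{j-1}=\sigma^2(n+1-j),$$
and $u_s=0$ for $s<0$. Let $k_0=\lceil\sigma^{-2}\rceil$ and $j_0=n+1-k_0$. Then $j_0>W_c-1\ge1$, and $\pi_j$ is largest at $j_0$.

The $i$-th step away from $j_0$, in either direction, multiplies $\pi$ by at most $1/(1+(i-1)\sigma^2)$. This is at most $1/(1+\sigma)$ once $i\ge1+1/\sigma$. Put $q=\lfloor1/(2\sigma)\rfloor\ge1/(4\sigma)$. Then
$$\Sigma:=\sum_j\pi_j/\pi_{j_0}\le3+4/\sigma\le20q.\tag{14}$$
The $i$-th step after $j_0$ multiplies $\pi$ by at least $1-i\sigma^2$. Since $2q\le k_0$, the following indices exist, and
$$\pi_{j_0+i}\ge\pi_{j_0}/2\qquad(0\le i<2q).\tag{15}$$

### D.2 Proof of (a)

We may assume $a^2-\sigma^2(W+1)>1$, so that $W<j_0$. Apply a unit disturbance to the coordinate of age $W$ at time $W-1$. Only $u_{-1}$ could cancel it, so it reaches age $j_0$ whatever the inputs are. Therefore
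$$\log\Gamma_{W-1}^2\ge\log\frac{\pi_{j_0}}{\pi_W}=\sum_{i=k_0}^{n-W}\log(\sigma^2i)\ge\int_{\sigma^{-2}}^{n-W}\log(\sigma^2x)\,dx\ge\frac{\Phi(a^2-\sigma^2(W+1))}{\sigma^2}.$$
Theorem 3 completes the proof. ∎

### D.3 Proof of (b)

**Step 1: construct the costs.** Let $y_s=\sqrt{\pi_{j_0}}\,u_s$. For $0\le i<2q$, the number $y_{t-j_0-i}$ is a fixed multiple of the coordinate of $x_t$ of age $j_0+i$. By (15), the multiplier is at most $\sqrt2$.

For a large integer $M$, put $s_1=Mq$ and $N=2s_1+n$. Define
$$c_t^\pm(w_t)=\|w_t\|^2+\frac{\kappa-1}4\sum_{s=t-j_0-q+1}^{t-j_0}\big(y_s-y_{s-q}\mp\mathbf 1_{s=s_1}\big)^2 .$$
The summands involve disjoint pairs of state coordinates. So the quadratic part of $c_t^\pm$ is $x^\top Qx+u^2$ with a fixed $I\le Q\le\kappa I$. These are costs of Example 1 plus nonnegative constants, and removing the constants can only increase the competitive ratio. The two instances agree before time $t_1=s_1+j_0$.

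**Step 2: reduce to a chain.** Let $z_i=y_{s_1-iq}$ and $b=(\kappa-1)q/4$. Define
$$\mathcal Q(z)=\sum_{i\in\mathbb Z}\Big[\Sigma z_i^2+b\,(z_i-z_{i+1}-\mathbf 1_{i=0})^2\Big].$$
The cost $J^+$ is at least the part of this sum with $|i|\le M$. It equals $\mathcal Q(z)$ if $y$ is supported on $\{s_1-iq:|i|<M\}$. The constraint in Lemma 3 forces $z_i=0$ for $i\ge i_0$, where
$$i_0=\max\big(1,\lceil(W-j_0)/q\rceil\big)\le2+4\sigma(W-W_c)_+.$$

Let $M\to\infty$. Truncating the minimizer of $\mathcal Q$ shows $\limsup J^*\le\min\mathcal Q$. For the constrained minima, take a coordinatewise convergent subsequence of minimizers and apply Fatou's lemma. We obtain
$$\mathrm{CR}_{A,B}(W)\ge\frac{\min\{\mathcal Q(z):\ z_i=0\text{ for }i\ge i_0\}}{\min\mathcal Q}.$$

**Step 3: solve the chain.** Let $\rho\in(0,1)$ satisfy $\rho+1/\rho=2+\Sigma/b$. The stationarity equations give
$$z^*_i=-z^*_{1-i}=-\frac{\rho^i}{1+\rho}\quad(i\ge1),\qquad\min\mathcal Q=b\,\frac{1-\rho}{1+\rho}.$$
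The difference $\mathcal Q(z)-\min\mathcal Q$ is the quadratic part of $\mathcal Q$ evaluated at $z-z^*$. For constrained $z$, its terms with $i\ge i_0$ alone sum to $b\frac{1-\rho}\rho(z^*_{i_0})^2$. Hence $\mathrm{CR}_{A,B}(W)\ge1+\rho^{2i_0}/2$.

By (14) and $\kappa\ge2$,
$$\log^2(1/\rho)\le\rho+1/\rho-2=\Sigma/b\le160/\kappa .$$
So $\log(1/\rho)\le\min(9,13/\sqrt\kappa)$, and the bound on $i_0$ proves (b). ∎

### D.4 Proof of (c)

The system $A=I+A_n$, $B=B_n$ has norm at most $1+\sigma\sqrt n\le a$. It has margin at least $\sigma$ because (4) holds for every $z$.

Let $T=\lfloor\sqrt n/(2\sigma)\rfloor$, and let $\mathbf e_1$ be the first coordinate vector. Put $\lambda_t=\sum_{j=0}^{T-1-t}(A^\top)^j\mathbf e_1$ for $t<T$, and $\lambda_T=0$. The $i$-th coordinate of $\lambda_t$ is $\binom{T-t}i\sigma^{i-1}\sqrt{(i-1)!}$. For $t<T$ we have $\lambda_t-A^\top\lambda_{t+1}=\mathbf e_1$ and
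$$|B^\top\lambda_t|=\binom{T-t}n\sigma^n\sqrt{n!}\le\frac{(T\sigma)^n}{\sqrt{n!}}\le(e/4)^{n/2}\le1 .$$
So $\|E^\top\lambda\|^2\le2T$.

For $k\le T/2$, the first coordinates give $\|\lambda_{\ge k}\|^2\ge T^3/24$. By (2), $\Gamma_k^2\ge T^2/48$. This exceeds $9/\sigma^2$ because $T\sigma\ge\sqrt{2000}/2-1>21$. Thus $D>T/2\ge\sqrt n/(5\sigma)$. ∎

## E Proofs of Corollary 1 and Theorem 5

**Corollary 1.** The lower bound follows from Theorem 3. For the upper bound, take $\Delta=L$ and $W=D+jL$ with $j\ge1$. The first term of $\eta$ is at most $4^7(1+D/L)2^{-j}$. Taking $j=O(\log((2+D/L)/\epsilon))$ and the stated $K$ makes $\eta\le\epsilon/2$, and Theorem 1 gives the ratio $1+\epsilon$. For $\Delta=1$, the first term is larger by a factor $L$. ∎

**Theorem 5(i).** If $\mathrm{CR}^*(W)\le1+\epsilon$ and $\epsilon\le e^{-74}$, then Theorem 4(b) forces
$$W\ge W_c+\frac{\sqrt\kappa}{208\,\sigma}\log\frac1\epsilon .$$
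Conversely, insert $D\le W_c+7a/\sigma\le8a^2/\sigma^2$ into Corollary 1. The first claim follows from $L\log(2+D/L)\le L+D$. If $\epsilon\le\sigma$, then $2+D/L\le3a^2/\sigma\le3a^2/\epsilon$, which gives the second claim.

**Theorem 5(ii).** For $W=\lceil s/\sigma^2\rceil$ and small $\sigma$, we have $W-1\ge6a/\sigma$. Theorems 2(a) and 3 give $\limsup\sigma^2\log\mathrm{CR}^*(W)\le\Phi(a^2-s)$, by continuity of $\Phi$. Theorem 4(a) gives the matching lower limit. ∎
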